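# Best Even-if Explanations of Narrow Random ReLU Networks Are Hard to Find under LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semifactual ("even if") and counterfactual ("if only") explanations are computable in polynomial time for linear and tree-based models, and are NP-hard to compute for neural networks. NP-hardness, however, concerns networks built by a reduction. We prove a separation for random ones. Take a ReLU network with $n$ binary features, any fixed number of hidden layers of width $n^\alpha$ with $0<\alpha<1/4$, and independent Gaussian parameters, together with a uniformly random instance. Assume that Learning With Errors (LWE) is hard. Under a fixed set of single-feature preference rules, every polynomial-time algorithm finds a best counterfactual with probability $o(1)$. It finds a best semifactual no more often, up to $o(1)$, than the rule that changes every feature. For perceptrons and free binary decision diagrams, both tasks are polynomial on all inputs. Without preferences, every polynomial-time algorithm fails on these networks with probability $\Omega(\log^{-3/2}n)$, whereas for one hidden layer of softplus units a greedy algorithm fails with probability $n^{-\Omega(1)}$. The lower bounds concern exactly optimal explanations.

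## 1 Introduction

A borrower whose loan is approved may ask how much of the application could change before the decision does. A borrower who is turned down may ask how little would have to change. The first is asking for a *semifactual*, a farthest instance with the same label. The second is asking for a *counterfactual*, a nearest instance with the opposite label.

Barceló et al. [1] proposed comparing models by the complexity of such queries. Alfano et al. [2] extended the comparison to semifactuals and added preference rules that select the *best* explanations. Both papers conclude that perceptrons and free binary decision diagrams (FBDDs) are more interpretable than multilayer perceptrons (MLPs), because the queries are polynomial for the former and NP-hard for the latter.

**Example 1.** A lender accepts $\mathbf y\in\{0,1\}^4$ when $\frac12-\mathrm{relu}(t)-\mathrm{relu}(-t)\ge0$, where $t=3y_1-2y_2-y_3-y_4$. The accepted instance $[0,0,0,0]$ has two semifactuals, $[1,1,1,0]$ and $[1,1,0,1]$. A borrower who prefers the third feature to be true selects the first. Finding either one means solving the subset-sum equation $t=0$, which puts both neurons at their kink. □

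This network was designed to contain an arithmetic puzzle, as are the networks in NP-hardness proofs. Such proofs leave open that a simple heuristic explains nearly every network. Indeed, [2] suggests adapting its greedy perceptron algorithm to MLPs through feature-importance scores. There is reason to expect this to work, since random networks are close to linear around a typical input [3].

We show that narrow random ReLU networks contain the puzzle of Example 1 without anyone putting it there. Under simple preferences, a best explanation must hold many neurons very close to their kinks at once. An algorithm that achieves this breaks LWE.

**Contributions.** Our results concern uniform instances and Gaussian networks of fixed depth and width $n^\alpha$, with $0<\alpha<1/4$.

- Our main result (Theorem 3) uses the rules "prefer feature $i$ to be true" for the first $n^{3/4}$ features. Under LWE, every polynomial-time algorithm fails to find a best counterfactual on almost all pairs of a ReLU network and an instance. The same holds for best semifactuals, except where changing every feature is the answer. For perceptrons and FBDDs these tasks are always easy.
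- Without preferences, the failure probability under LWE is still $\Omega(\log^{-3/2}n)$ (Theorem 1).
- The activation matters. Without preferences, and with one hidden layer of softplus units, an iterated form of the heuristic suggested in [2] is exact with probability $1-n^{-\Omega(1)}$ (Theorem 2).

| Model | No preferences | Preferences of Theorem 3 |
|---|---|---|
| Perceptrons, FBDDs | $0$ (see [1, 2]) | $0$ |
| Random softplus, one hidden layer | $n^{-\Omega(1)}$ | not studied |
| Random ReLU, fixed depth (under LWE) | $\Omega(\log^{-3/2}n)$ | $1-o(1)$ |

*Table 1: Failure probability achievable in polynomial time. For semifactuals, we condition on the complement of the instance having the opposite label.*

## 2 Preliminaries

Logarithms are natural, $\tilde O$ hides powers of $\log n$, and *negligible* means $n^{-\omega(1)}$. Norms are Euclidean or operator norms. For vectors, $o(1)$ refers to the norm. Asymptotic estimates are uniform over the vectors and sets being quantified.

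**Classification Models.** A model is a function $\mathcal M:\{0,1\}^n\to\{0,1\}$ on features $f_1,\dots,f_n$. A perceptron is a linear threshold function. An FBDD is a decision diagram that tests each feature at most once on each path. An MLP with $L$ hidden layers computes
$$z^1(\mathbf y)=W^1\mathbf y+b^1,\qquad z^{l+1}(\mathbf y)=W^{l+1}\mathrm{relu}(z^l(\mathbf y))+b^{l+1}\quad(1\le l\le L).$$
Its output is the scalar $s(\mathbf y)=z^{L+1}(\mathbf y)$, and $\mathcal M(\mathbf y)=1$ iff $s(\mathbf y)\ge0$.

**Definition 1 (Random input).** Fix constants $L\ge1$ and $0<\alpha<1/4$. Every hidden layer has width $m=\lceil n^\alpha\rceil$. The entries of $W^1,b^1$ are $N(0,2/n)$, all other parameters are $N(0,2/m)$, and $\mathbf x$ is uniform in $\{0,1\}^n$. All these variables are independent.

This is the scaling of He et al. [4], with biases drawn like weights. Algorithms receive $\mathbf x$ and all parameters, rounded to $2n$ binary places. The output bias has density $O(\sqrt m)$, so a union bound over the $2^n$ instances shows that rounding changes some label only with negligible probability. We therefore analyze the unrounded network.

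**Complexity Assumption.** We use LWE with polynomial modulus. Let $C\ge2$ be any constant, let $q$ be the least prime above $\lambda^C$, and let $\mathbf s\in\mathbb Z_q^\lambda$ be uniform. A sample is $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e \bmod q)$, where $\mathbf a$ is uniform and $e$ is a rounded $N(0,\lambda)$ variable. The assumption is that no probabilistic polynomial-time (PPT) algorithm distinguishes polynomially many samples from uniform ones with non-negligible advantage. By Regev's theorem [5], such a distinguisher gives a polynomial-time quantum algorithm that approximates the shortest independent vectors problem on worst-case lattices within a polynomial factor.

## 3 Even-if Explanations

Let $d$ be Hamming distance and let $\bar{\mathbf x}$ be the complement of $\mathbf x$.

**Definition 2 ([1, 2]).** A *counterfactual* of $\mathbf x$ minimizes $d(\mathbf x,\mathbf y)$ subject to $\mathcal M(\mathbf y)\ne\mathcal M(\mathbf x)$. A *semifactual* maximizes it subject to $\mathcal M(\mathbf y)=\mathcal M(\mathbf x)$.

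**Lemma 1.** *If $\mathcal M(\bar{\mathbf x})=\mathcal M(\mathbf x)$, then $\bar{\mathbf x}$ is the only semifactual of $\mathbf x$. Otherwise, the semifactuals of $\mathbf x$ are the counterfactuals of $\bar{\mathbf x}$. For the random input, the probability of the second case tends to a constant $p_L\in(0,1/2)$.*

*Proof.* The first two claims follow from $d(\mathbf x,\mathbf y)=n-d(\bar{\mathbf x},\mathbf y)$.

For the third, let $\kappa(\rho)=2\,\mathbb E[\mathrm{relu}(X)\mathrm{relu}(Y)]$, where $X,Y$ are standard Gaussians with correlation $\rho$. This function maps $[0,1)$ into $(0,1)$. Apply the law of large numbers layer by layer. It shows that $(s(\mathbf x),s(\bar{\mathbf x}))$ converges in law to a pair of standard Gaussians with correlation $\kappa^{\circ L}(0)$. Hence $p_L=\arccos(\kappa^{\circ L}(0))/\pi$. □

**Theorem 1.** *Assume LWE. On the random input of Definition 1, every PPT algorithm fails to return a semifactual with probability $\Omega(\log^{-3/2}n)$. The same holds for counterfactuals.*

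We first develop the tools for the proof. Section 4 uses them again.

### Instances near many kinks

Put $\sigma=\sqrt{2/n}$ and $z=z^1(\mathbf x)/\sigma$. Let $g_i$ be the $i$-th column of $W^1$ multiplied by $(1-2x_i)/\sigma$. Given $\mathbf x$, the $g_i$ are independent standard Gaussian vectors in $\mathbb R^m$.

Write $\mathbf x\oplus T$ for $\mathbf x$ with the features in $T$ flipped, and let $u(T)=\sum_{i\in T}g_i$. Then $z^1(\mathbf x\oplus T)=\sigma(z+u(T))$. Let $\Psi$ give the output as a function of $z^1$, and set
$$\Phi(u)=\pm\frac{\Psi(\sigma(z+u))-s(\mathbf x)}{\sigma},\qquad \theta=\frac{|s(\mathbf x)|}{\sigma},$$
with the plus sign iff $\mathcal M(\mathbf x)=0$. Almost surely, flipping $T$ changes the label iff $\Phi(u(T))\ge\theta$. We then call $T$ *feasible*. Counterfactuals correspond to feasible sets of minimum size, and we denote that size by $k^*$.

**Definition 3 (Pinned).** Let $\eta=1/\log n$ and $J_0=\{j:|(W^1\mathbf x)_j|\le\sigma\sqrt{n/m}\}$. A vector $u$ is *pinned* if $|z_j+u_j|\le\eta$ for at least $\sqrt m/\log\log n$ indices $j\in J_0$. The instance $\mathbf x\oplus T$ is pinned if $u(T)$ is.

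The next proof combines the lossy-matrix technique [6] with the lifting of residues to Gaussians used in [7].

**Lemma 2.** *Assume LWE. A PPT algorithm given $(\mathcal M,\mathbf x)$ returns a pinned instance with negligible probability.*

*Proof.* Let $\lambda=\lceil m^{1/4}\rceil$ and choose $C$ so that $q\ge n^3$. By LWE and a hybrid argument over rows, a uniform $Y\in\mathbb Z_q^{m\times n}$ is indistinguishable from $Y=SA+E$. Here $S\in\mathbb Z_q^{m\times\lambda}$ and $A\in\mathbb Z_q^{\lambda\times n}$ are uniform. Except with negligible probability, all entries of $E$ have absolute value at most $\lambda$.

Put $\varpi=(\log n)^{-2/3}$. Given $Y$, our distinguisher proceeds as follows.

1. For each entry it draws $U_{ji}$ uniformly from $[0,1)$. It then draws $w_{ji}$ from $\varpi\big((Y_{ji}+U_{ji})/q+\mathbb Z\big)$ with probability proportional to $e^{-w_{ji}^2/2}$, and sets $W^1_{ji}=\sigma w_{ji}$.
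2. It samples $\mathbf x$ and the other parameters as in Definition 1, and runs the algorithm.
3. It accepts if $|J_0|\le2\sqrt m$ and the output is pinned.

Polynomial precision implements these steps with negligible error. The distinguisher can guess $n$ among the polynomially many values that give the same $\lambda$.

Suppose $Y$ is uniform. By Poisson summation, the density of a standard Gaussian modulo $\varpi$ is uniform up to relative error $e^{-\Omega(1/\varpi^2)}$, which is negligible. Step 1 samples a Gaussian conditionally on its residue, so the input has the law of Definition 1 up to negligible error. By Chernoff bounds, $|J_0|>2\sqrt m$ has negligible probability. The acceptance probability is thus negligibly close to the probability in the lemma.

Suppose $Y=SA+E$. Fix $S,A,E,W^1,\mathbf x$ with $|J_0|\le2\sqrt m$, leaving $b^1$ random. For every $\mathbf y\in\{0,1\}^n$,
$$\frac{z^1_j(\mathbf y)}{\sigma\varpi}\equiv\frac{(SA\mathbf y)_j}{q}+\frac{b^1_j}{\sigma\varpi}+\epsilon_j\pmod 1,\qquad|\epsilon_j|\le\frac{n(\lambda+1)}q\le\frac\eta\varpi .$$
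If $|z_j^1(\mathbf y)|\le\sigma\eta$, the sum of the first two terms on the right is within $2\eta/\varpi$ of an integer. For a fixed value of $A\mathbf y$, this has probability at most $5\eta/\varpi$, independently over $j$.

There are only $q^\lambda$ values of $A\mathbf y$. With $t=\lceil\sqrt m/\log\log n\rceil$, the probability that any pinned instance exists is at most
$$q^\lambda\binom{\lfloor2\sqrt m\rfloor}{t}\Big(\frac{5\eta}\varpi\Big)^t\le e^{O(m^{1/4}\log n)}\Big(\frac{10e\log\log n}{\log^{1/3}n}\Big)^t .$$
This is negligible, and the lemma follows from indistinguishability. □

### Local behavior of the network

It remains to show that optimal explanations are pinned. The following estimate is in the spirit of [3, 8], and its proof uses the sign symmetry of Hanin and Nica [9].

**Lemma 3.** *Fix $K\ge1$ and let $\zeta=\sqrt{n/m}/(12K)$. With probability $1-o(1)$, for either sign in the definition of $\Phi$, there are $a,\gamma\in\mathbb R^m$ with $\|\gamma\|=1+o(1)$ such that:*

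*(a) For all $u,u'$ of norm at most $3K\sqrt n$ there are $a',\gamma'$ with*
$$\Phi(u')-\Phi(u)=\langle a',\mathrm{relu}(z+u')-\mathrm{relu}(z+u)\rangle=\langle\gamma',u'-u\rangle .$$
*Here $\gamma'=\gamma+o(1)$, and the restriction of $a'-a$ to any set of at most $2\sqrt m$ coordinates has norm $o(m^{-1/4})$.*

*(b) There are $\Omega(\sqrt m)$ indices $j\in J_0$ with $\zeta/2\le z_j\le3\zeta$ and $a_j\le-1/\sqrt m$.*

*This event does not depend on the output bias.*

*Proof.* Let $D_l$ be the diagonal $0/1$ matrix of the neurons of layer $l$ that are active at $\mathbf x$. For $1\le l<l'\le L+1$, define
$$\Pi_{l,l'}=W^{l'}D_{l'-1}W^{l'-1}\cdots D_{l+1}W^{l+1}.$$
Set $a=\pm\Pi_{1,L+1}^\top$ and $\gamma=D_1a$.

*Independence.* For $l\ge2$, generate the parameters as $W^l=\Sigma_l\hat W^l\Sigma_{l-1}$ and $b^l=\Sigma_l\hat b^l$. The hatted variables have the law of Definition 1. The matrices $\Sigma_2,\dots,\Sigma_L$ are independent uniform diagonal sign matrices, and $\Sigma_1,\Sigma_{L+1}$ are identities.

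Given $\mathbf x$, the first layer, the hatted variables and the earlier signs, $\Sigma_l$ makes $D_l$ uniform. Thus $D_2,\dots,D_L$, the matrices $\hat W^l$, and $(\mathbf x,W^1,b^1)$ are independent. Interior signs cancel, so $\Pi_{l,l'}=\Sigma_{l'}\hat\Pi_{l,l'}\Sigma_l$, where $\hat\Pi$ is the same product with hatted weights.

Now condition on all factors of $\hat\Pi_{1,L+1}$ except $\hat W^2$. With probability $1-o(1)$, the coordinates of $a$ are then independent $N(0,(2+o(1))/m)$ variables, independent of the first layer. This gives $\|\gamma\|=1+o(1)$. Each $(W^1\mathbf x)_j/\sigma$ lies in $[\zeta,2\zeta]$ with probability $\Theta(1/\sqrt m)$, and all $|b^1_j|/\sigma$ are $o(\zeta)$ with high probability. A Chernoff bound gives (b).

*Sparse submatrices.* With probability $1-o(1)$, $\|W^l\|\le3$ for all $l\ge2$. Fix unit vectors $e,e'$ and condition on all but the leftmost factor of $\hat\Pi_{l,l'}$. Then $e'^\top\hat\Pi_{l,l'}e$ is Gaussian with variance $O(1/m)$. Take a union bound over supports and over constant-mesh nets on them. It shows that every submatrix of $\Pi_{l,l'}$ with $O(m^{2/3})$ rows and columns has norm at most $\delta=\tilde O(m^{-1/6})$.

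*Proof of (a).* Given the preceding layers, the preactivations at $\mathbf x$ are independent Gaussians of variance $1+o(1)$. So with high probability only $O(m^{2/3})$ per layer have absolute value at most $m^{-1/3}$. A displacement of norm at most $3K\sqrt n$ moves each $z^l$ by $O(1)$ in norm, and hence moves only $O(m^{2/3})$ coordinates by more than $m^{-1/3}$. Therefore only $O(m^{2/3})$ neurons per layer change sign.

Let $D_l'$ hold the secant slopes of the ReLUs between $u$ and $u'$, taking the entry of $D_l$ where the two preactivations coincide. Then $D'_l=D_l+E_l$, where $E_l$ has $O(m^{2/3})$ nonzero entries, all in $[-1,1]$. The identities in (a) hold with
$$a'^\top=\pm W^{L+1}D'_L\cdots D_2'W^2,\qquad \gamma'=D'_1a'.$$
Expanding the product writes $(a'-a)^\top$ as a sum of fewer than $2^L$ terms
$$\pm\Pi_{l_p,L+1}E_{l_p}\cdots E_{l_1}\Pi_{1,l_1},\qquad p\ge1.$$
Each term has norm $O(\delta)$, because of its first two factors. After restriction to $2\sqrt m$ columns, its last two factors contribute another $\delta$. This gives $O(\delta^2)=o(m^{-1/4})$. Finally $\|E_1a\|\le\delta$, so $\|\gamma'-\gamma\|=O(\delta)$. □

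### The geometry of feature changes

We next show that fractional changes can be imitated very accurately by actual ones. Repairing a fractional solution with near-threshold columns goes back to Dyer and Frieze [10]. Fourier methods were used for this purpose in [11], and random subset sums in several dimensions are studied in [12]. We prove the uniform versions that we need. Put $r=\lceil m\log^6n\rceil$.

**Lemma 4.** *Let $h_1,\dots,h_r$ be independent standard Gaussians in $\mathbb R^{m-1}$. With probability $1-O(e^{-m\log^2n})$, every $t$ with $\|t\|\le m\log^2n$ is within $1/n$ of a subset sum of the $h_i$.*

*Proof.* Given the $h_i$, let $X$ be a uniformly random subset sum plus independent $N(0,n^{-4}I)$ noise, and let $\psi$ be its density. Its characteristic function has modulus
$$e^{-\|\omega\|^2/(2n^4)}\prod_i|\cos(\langle\omega,h_i\rangle/2)|.$$
Let $\psi_0$ be the part of the Fourier inversion integral over $\|\omega\|\le1$. It is real, and its derivatives of every order along a unit direction are bounded by $1$.

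For $\|\omega\|\ge1$, Cauchy–Schwarz gives $\mathbb E|\cos(\langle\omega,h_i\rangle/2)|\le\sqrt{(1+e^{-1/2})/2}<0.9$. Hence
$$\mathbb E\sup|\psi-\psi_0|\le n^{2m}0.9^r\le e^{-r/10}.$$
By Markov's inequality and Gaussian concentration, with the stated probability we have
$$\sup|\psi-\psi_0|\le e^{-r/20},\qquad\Big\|\sum h_i\Big\|\le3\sqrt{rm}\log n,\qquad\sum\|h_i\|^2\le2rm .$$
The last two bounds give $\Pr[\|X\|\le\Delta]\ge1/2$ for some $\Delta=\Theta(m\log^4n)$. So $\psi(t_0)\ge n^{-m}$ at some point $t_0$ with $\|t_0\|\le\Delta$.

Suppose $t$ is farther than $1/n$ from every subset sum. Within distance $1/(2n)$ of $t$ we then have $\psi\le n^{2m}e^{-n^2/8}$, and so $|\psi_0|\le2e^{-r/20}$. On a line through $t$ and $t_0$, choose $\ell=\lceil20\Delta\rceil$ nodes in this neighborhood, spaced $1/(2n\ell)$ apart. Interpolate $\psi_0$ at these nodes and evaluate at $t_0$.

All nodes are within $3\Delta$ of $t_0$. The interpolation error is thus at most $(3\Delta)^\ell/\ell!\le2^{-\ell}$. Each Lagrange coefficient has absolute value at most $(6\Delta n\ell)^\ell\le n^{2\ell}$. Therefore
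$$n^{-m}\le\psi(t_0)\le e^{-r/20}+2^{-\ell}+2\ell n^{2\ell}e^{-r/20}.$$
This is false for large $n$, since $m\log n=o(\ell)$ and $\ell\log n=o(r)$. □

For a unit vector $v$, call $\langle v,g_i\rangle$ the *$v$-score* of feature $i$. We use two standard facts, each valid with probability $1-O(1/n)$.

- **(G1)** For every $T$, the matrix with columns $g_i$, $i\in T$, has norm $O(\sqrt m+\sqrt{|T|\log n})$. This follows from Gaussian concentration and a union bound.
- **(G2)** Fix a set $N$ of features, possibly depending on $\mathbf x$. For all $v$ and all intervals $I$, the number of $i\in N$ with $v$-score in $I$ lies between $\mu/2-O(m\log n)$ and $2\mu+O(m\log n)$. Here $\mu$ is $|N|$ times the standard Gaussian measure of $I$. This is the relative Vapnik–Chervonenkis inequality [13], since slabs have VC dimension $O(m)$.

A *pool* is a fixed set $N$ of at least $n/2$ features. Call $k$ *admissible* if $n^{1/4+\alpha}\le k\le n^{3/5}$. In that case $m^2/k=n^{-\Omega(1)}$. Given a pool, let $\tau_k(v)$ be its $k$-th largest $v$-score, and let
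$$P_k=\Big\{\sum_{i\in N}\xi_ig_i:\ 0\le\xi_i\le1,\ \sum_i\xi_i\le k\Big\}.$$
For admissible $k$, (G2) shows that the Gaussian tail at $\tau=\tau_k(v)$ is $\Theta(k/n)$. Hence $\tau=\Theta(\sqrt{\log n})$, and:

- **(G3)** An interval of length $\ell$ inside $[\tau-1/\tau,\tau+1/\tau]$ has Gaussian measure $\Theta(\ell\tau k/n)$.

**Lemma 5.** *Fix a pool $N$. With probability $1-O(1/n)$, the following hold for all admissible $k$.*

*(a) The body $P_k$ lies between the origin-centered balls of radii $(1\pm\varepsilon)R_k$, where $R_k=(1+o(1))k\sqrt{2\log(n/k)}$ and $\varepsilon=O(\sqrt{m/k})$. Every unit outer normal $v$ at a boundary point $u$ satisfies $v=u/\|u\|+o(m^{-1/4})$.*

*(b) Let $u,v$ be as in (a), let $j$ be an integer with $|j|\le\log^3n$, and let $t\perp v$ with $\|t\|\le m$. Then some $T\subseteq N$ of size $k+j$ satisfies*
$$\|u(T)-(u+j\tau_k(v)v+t)\|=\tilde O(m^2/k)=o(\eta).$$

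*Proof.* Take an $n^{-3}$-net of the unit sphere, of size $e^{O(m\log n)}$.

(a) Since $\tau_k(v)>0$, the support function of $P_k$ at $v$ is the sum of the $k$ largest $v$-scores. This sum is a $\sqrt k$-Lipschitz function of independent standard Gaussians. Its mean $R_k$ has the stated value, by the usual estimate for Gaussian order statistics. Concentration on the net, together with (G1), bounds its deviation by $O(\sqrt{km\log n})$ for all $v$. This gives the two balls. They imply $\|v-u/\|u\|\|^2\le4\varepsilon=o(m^{-1/2})$.

(b) For each $\hat v$ in the net, rank the pool by decreasing $\hat v$-score. Pair rank $k-r-i$ with rank $k+r+i$, for $1\le i\le r$. By (G2) and (G3), all scores of rank within $3r$ of $k$ lie within $r/k$ of the $k$-th score, in every direction. Given the $\hat v$-scores, the projections of the $r$ pair differences onto $\hat v^\perp$ are independent $N(0,2I)$ vectors. By a union bound, Lemma 4 applies to them, after scaling, for all $\hat v$ and $k$.

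Now take $u,v,j,t$ as in the statement, put $\tau=\tau_k(v)$, and write $u=\sum\xi_ig_i$. Since $u$ maximizes $\langle v,\cdot\rangle$ on $P_k$, we have $\sum\xi_i=k$, with $\xi_i=1$ for scores above $\tau$ and $\xi_i=0$ for scores below it.

Let $T_1$ consist of the $k+j$ features of highest $v$-score. By (G2), any interval of length $n^{-2}$ holds $O(m\log n)$ scores. So $\mathbf 1_{T_1}-\xi$ has $O(m\log n)$ nonzero entries. They sum to $j$ and occur at scores within $r/k$ of $\tau$. By this and (G1), the residual $t^*=u+j\tau v+t-u(T_1)$ satisfies
$$\|t^*\|=O(m\log^{3/2}n),\qquad|\langle v,t^*\rangle|=\tilde O(m^2/k).$$

Let $\hat v$ be a net point nearest to $v$. Scores under $v$ and $\hat v$ differ by $o(n^{-2})$, so ranks differ by $O(m\log n)=o(r)$. Thus $T_1$ contains the upper member of each pair and omits the lower one. By Lemma 4, swapping suitable pairs matches the projection of $t^*$ onto $\hat v^\perp$ within $2/n$. The swaps preserve the size and change the $\hat v$-component by at most $2r^2/k=\tilde O(m^2/k)$. □

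### Improving an unpinned solution

Call the input *$K$-regular* if $\sqrt n/K\le\theta\le K\sqrt n$ and the conclusions of Lemmas 3 and 5, (G1) and (G2) hold for the constantly many sets to which we apply them. Since $s(\mathbf x)$ is asymptotically standard Gaussian, this has probability $1-O(1/K)-o(1)$. In statements about regular inputs, constants may depend on $K$. The pool consists of all features unless stated otherwise.

On a regular input, put
$$k_\theta=\theta/\sqrt{\log n},\qquad V_k=\max_{|T|\le k}\Phi(u(T)).$$
For $k_\theta/2\le k\le2k_\theta$, Lemmas 3(a) and 5(a) give $V_k=(1+o(1))k\sqrt{\log n}$. The $k$ highest scores in direction $\gamma$ attain this estimate. Consequently
$$k^*=(1+o(1))k_\theta.\tag{1}$$

Call $u$ *aligned* if $u=\theta(\gamma+o(1))$. By Lemma 3(a), every $u$ with $\|u\|\le(1+o(1))\theta$ and $\Phi(u)\ge(1-o(1))\theta$ is aligned. Also, within the ball of Lemma 3, $\Phi$ is $(1+o(1))$-Lipschitz and increases at rate $1+o(1)$ in every direction $\gamma+o(1)$. Scaling an aligned point out to the boundary and applying Lemma 5(b) with $j=0$ and $t=0$ therefore gives
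$$V_k\ge\Phi(u)-o(\eta)\quad\text{for aligned }u\in P_k\text{ and }k=(1+o(1))k_\theta.\tag{2}$$

The offset $w$ in the next lemma will represent features protected by preferences.

**Lemma 6.** *For each $K$ there is $c>0$ such that the following holds on $K$-regular inputs, for large $n$. Let $P_k$ belong to one of the pools, with $k=(1+o(1))k_\theta$. Suppose that $u\in P_k$, $\|w\|=o(\sqrt n\,m^{-1/4})$ and $\Phi(w+u)\ge\theta$. If $w+u$ is not pinned, then some aligned boundary point $u'$ of $P_k$ has $\Phi(w+u')\ge\theta+c\eta$.*

*Proof.* The vector $u$ is aligned. Among the indices of Lemma 3(b), only $o(\sqrt m)$ satisfy $|z_j+w_j+u_j|\le\eta$. So these indices contain a set $B$, with $\Omega(\sqrt m)\le|B|\le2\sqrt m$, on which $z_j+w_j+u_j$ is either always above $\eta$ or always below $-\eta$.

Move these neurons toward their kinks: set $e=-\eta\mathbf 1_B$ in the first case and $e=\eta\mathbf 1_B$ in the second. Then $\|e\|=O(\eta m^{1/4})$.

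Let $u'=(1+\rho)(u+e)$ be the boundary point on the ray through $u+e$. We have $\rho=o(1)$, so $u'$ is aligned. Let $v$ be a unit outer normal at $u'$. From $\langle v,u'\rangle\ge\langle v,u\rangle$ we get $\rho\langle v,u+e\rangle\ge-\langle v,e\rangle$. Both $\langle v,u+e\rangle$ and $\langle\gamma',u+e\rangle$ equal $(1+o(1))\theta$, so Lemma 3(a) yields
$$\Phi(w+u')-\Phi(w+u+e)\ge-(1+o(1))\langle v,e\rangle.\tag{3}$$
By Lemma 5(a) and the bounds on $w$ and $e$,
$$\langle v,e\rangle=\frac{\langle w+u,e\rangle}{\|u+e\|}+o(\eta).\tag{4}$$

*First case.* The neurons in $B$ remain on the active side. By Lemma 3 and Cauchy–Schwarz,
$$\Phi(w+u+e)-\Phi(w+u)=-\eta\sum_{j\in B}a'_j\ge\frac{\eta|B|}{\sqrt m}-o(\eta).$$
On $B$ we have $w_j+u_j>-3\zeta$. Since $\theta\ge\sqrt n/K$, (4) gives $\langle v,e\rangle\le(\frac14+o(1))\eta|B|/\sqrt m$. By (3), the total gain is $\Omega(\eta)$.

*Second case.* The neurons in $B$ remain inactive, so $\Phi(w+u+e)=\Phi(w+u)$. On $B$ we have $w_j+u_j<-\zeta/2$. Since $\theta\le K\sqrt n$, (4) gives $\langle v,e\rangle\le-\Omega(\eta)$. By (3), the gain is again $\Omega(\eta)$. □

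*Proof of Theorem 1.* Let $\beta$ be the output bias. Consider the event that
$$s(\mathbf x)-\beta\in[-1,-\tfrac12],\qquad s(\bar{\mathbf x})-\beta\ge\tfrac12,\qquad|\beta|\le1/\sqrt m,$$
and that the conclusions of Lemmas 3 and 5, (G1) and (G2) hold with $K=4$. Only the third inequality depends on $\beta$. The event has probability $\Omega(1)$, by the Gaussian limit in Lemma 1. On it, the input is $4$-regular and $\mathcal M(\mathbf x)\ne\mathcal M(\bar{\mathbf x})$.

Condition on this event and on everything except $\beta$. The function $\Phi$ and the numbers $V_k$ are now fixed. The threshold $\theta$ ranges over an interval $I$ of length $\sqrt{2n/m}$, with density $\Theta(1/|I|)$.

For $k=(1+o(1))k_\theta$, a vector $u$ attaining $V_k$ is aligned, and $(1-1/k)u\in P_{k-1}$. By (2), $V_k-V_{k-1}=O(\sqrt{\log n})$. The values $V_k$ thus cut $I$ into pieces of length $O(\sqrt{\log n})=o(|I|)$. It follows that, with conditional probability $\Omega(\eta/\sqrt{\log n})$,
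$$V_{k^*}<\theta+c\eta/2 .$$
In this case every counterfactual is pinned. Otherwise Lemma 6 with $w=0$, followed by (2), would give $V_{k^*}\ge\theta+c\eta-o(\eta)$.

So, with probability $\Omega(\log^{-3/2}n)$, the labels of $\mathbf x$ and $\bar{\mathbf x}$ differ and all counterfactuals of $\mathbf x$ are pinned. Lemma 2 proves the claim for counterfactuals. For semifactuals, run the algorithm on $(\mathcal M,\bar{\mathbf x})$, which has the same law as $(\mathcal M,\mathbf x)$, and apply Lemmas 1 and 2. □

### Smooth activations

Now replace ReLU by softplus, $t\mapsto\log(1+e^t)$, and define $\Phi$, $\theta$ and $V_k$ as before. Up to a common factor, $\langle\nabla\Phi(u(T)),g_i\rangle$ is the derivative of the output at $\mathbf x\oplus T$ in the direction from $x_i$ to $1-x_i$. It is therefore a feature-importance score.

**Algorithm 1: Computing a counterfactual for a softplus network**

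For $k=1,\dots,n$:

1. Set $T=\emptyset$.
2. Repeat $\lceil2\log_2n\rceil$ times: replace $T$ by the $k$ features with the largest $\langle\nabla\Phi(u(T)),g_i\rangle$.
3. If $\mathcal M(\mathbf x\oplus T)\ne\mathcal M(\mathbf x)$, return $\mathbf x\oplus T$.

**Theorem 2.** *For the random input of Definition 1 with $L=1$ and softplus activation, Algorithm 1 returns a counterfactual with probability $1-n^{-\Omega(1)}$. By Lemma 1, a semifactual can be found with the same guarantee.*

*Proof.* We use real arithmetic, as polynomial precision only adds exponentially small errors below. Let $c_0=(1/4-\alpha)/2$. With probability $1-n^{-\Omega(1)}$, Lemma 5, (G1) and (G2) hold, and:

- $\|\nabla\Phi(0)\|=\Theta(1)$;
- $n^{-c_0}\le|s(\mathbf x)|\le\log n$;
- $\nabla\Phi$ is $H$-Lipschitz with $H=\sigma\max_j|W^2_j|/4=\tilde O(1/\sqrt{mn})$.

The gradient is then $\nabla\Phi(0)+o(1)$ on the ball of radius $\sqrt n\log^2n$. As for (1), we obtain $k^*=\Theta(\theta/\sqrt{\log n})$, which is admissible and $\tilde O(\sqrt n)$. The algorithm cannot return at a smaller $k$.

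Take $k=k^*$. Let $T^*$ attain $V_k$, so that $|T^*|=k$. Let $T_t$ be the iterates and put $d_t=\|u(T^*)-u(T_t)\|$. Let $v$ be the normalized gradient at $u(T_t)$, let $\tau=\tau_k(v)$, and set
$$\Lambda=\langle v,u(T_{t+1})-u(T^*)\rangle=\sum_{i\in T_{t+1}\triangle T^*}|\langle v,g_i\rangle-\tau|.$$
The Lipschitz bound gives
$$0\le V_k-\Phi(u(T_{t+1}))\le-\Omega(\Lambda)+Hd_{t+1}(d_t+d_{t+1}).\tag{5}$$

Write $|T_{t+1}\triangle T^*|=2\ell$. If $\ell<m\log^2n$, then $d_{t+1}=\tilde O(m)$ by (G1). Otherwise (G1) gives $d_{t+1}=O(\ell\sqrt{\log n})$. In that case (G2) and (G3) show that, for a small constant $c_1$, at most $\ell$ scores lie within $c_1\ell/(k\tau)$ of $\tau$. Hence $\Lambda\ge c_1\ell^2/(k\tau)$, and (5) gives $d_{t+1}\le\tilde O(kH)(d_t+d_{t+1})$.

Since $kH=\tilde O(m^{-1/2})$, in both cases $d_{t+1}\le\max\{d_t/2,\tilde O(m)\}$. The last two distances are therefore $\tilde O(m)$. By (5), the final value is within $\tilde O(m^{3/2}/\sqrt n)$ of $V_k$.

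Failure now requires $\theta$ to lie this close to one of $\tilde O(\sqrt n)$ numbers $V_k$, counting both signs of $\Phi$. Given everything except the output bias, these numbers are fixed and $\theta$ has density $O(\sqrt{m/n})$. The probability of this is $\tilde O(m^2/\sqrt n)=n^{-\Omega(1)}$. □

## 4 Preferences over Explanations

Theorem 1 uses inputs on which an optimal explanation only just crosses the decision boundary. On other inputs there may be room to spare. We now show that preferences use up this room, which extends the hardness to almost all inputs.

**Syntax.** We need only the simplest rules of the framework of [2], which builds on answer set optimization [14]. Let $Q=\{1,\dots,\lceil n^{3/4}\rceil\}$ and
$$\succ_n\ =\ \{\,f_i\succ\neg f_i:\ i\in Q\,\}.$$
These rules have empty bodies, mention one feature each, and depend on neither the model nor the instance.

**Semantics.** An instance $\mathbf y$ satisfies the $i$-th rule with degree $1$ if $y_i=1$, and with degree $2$ otherwise. One instance dominates another if none of its degrees is larger and at least one is smaller. Here this means that its set of true features in $Q$ strictly contains the other's. A semifactual is *best* if no semifactual dominates it, and likewise for counterfactuals.

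**Computational Complexity.** We can now state the main result.

**Theorem 3.** *Consider the preferences $\succ_n$.*

*(i) For perceptrons and FBDDs, a best semifactual, and a best counterfactual when one exists, can be computed in polynomial time on every input.*

*(ii) Assume LWE, and take the random ReLU input of Definition 1, with any fixed $L\ge1$ and $0<\alpha<1/4$. Every PPT algorithm returns a best counterfactual with probability $o(1)$. Every PPT algorithm returns a best semifactual with probability at most $1-p_L+o(1)$, a bound attained by always returning $\bar{\mathbf x}$.*

*Proof.* (i) Both classes are closed under fixing features. For both, the distance from a point to the nearest instance with a prescribed label is computable in polynomial time [1]. By complementing the point, so is the distance to the farthest such instance. We can therefore test whether a partial assignment extends to an explanation. Process the features in order, setting each to $1$ whenever possible. The result is the lexicographically largest explanation, which no explanation dominates.

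(ii) Let $Q_0=\{i\in Q:x_i=0\}$. With probability $1-o(1)$, $|Q_0|\ge|Q|/3$. Assume this, and assume that the input is $K$-regular, with pools $[n]$ and $[n]\setminus Q$ and with (G2) also holding for $Q$ and $Q_0$. We claim that, for large $n$, **every best counterfactual is pinned**.

Let $\mathbf x\oplus T$ be a best counterfactual. Put $k=|T|=k^*$, $F=T\cap Q$ and $w=u(F)$.

*Step 1: few flipped features lie in $Q$.* Use the pool $[n]$. The vector $u(T)$ is aligned, and we let $v_0=u(T)/\|u(T)\|$. The point $u(T)+v_0$ lies outside $P_{k-1}$, since otherwise (2) would give $V_{k-1}\ge\theta+1-o(1)$. As $P_{k-1}\supseteq(1-1/k)P_k$, Lemma 5(a) yields $\|u(T)\|\ge R_k-\tilde O(\sqrt{km})$. Therefore
$$\sum_{i\in T}\big(\tau_k(v_0)-\langle v_0,g_i\rangle\big)_+\le\max_{p\in P_k}\langle v_0,p\rangle-\langle v_0,u(T)\rangle=\tilde O(\sqrt{km}).$$
So only $\tilde O(\sqrt{km})$ features of $T$ score below $\tau_k(v_0)-\eta$. By (G2) and (G3), only $O(kn^{-1/4}+m\log n)$ features of $Q$ score at least that much. Since $k\le\sqrt n$, we get $|F|=\tilde O(\sqrt{km})=o(k)$. By (G1),
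$$\|w\|=\tilde O(\sqrt{km})=o(\sqrt n\,m^{-1/4}).$$

*Step 2: an unpinned solution leaves room.* Suppose that $u(T)$ is not pinned. Use the pool $[n]\setminus Q$ and the size $k'=k-|F|$. Apply Lemma 6 to $u=u(T\setminus Q)$. It gives an aligned boundary point $u'$ of $P_{k'}$ with
$$\Phi(w+u')\ge\theta+c\eta.\tag{6}$$
Let $v$ be a unit outer normal at $u'$, so that $v=\gamma+o(1)$, and let $\tau=\tau_{k'}(v)$. By (G2) and (G3), the number of features of $Q_0$ with $v$-score in $[\tau-2\eta^2,\tau-\eta^2]$ is at least
$$\Omega(n^{1/4}/\log^2n)-O(m\log n).$$
Since $\alpha<1/4$, we can choose a set $I$ of $\lfloor\log^3n\rfloor$ such features.

*Step 3: using the room.* Write $h^\perp$ for the component of a vector $h$ orthogonal to $v$.

Suppose first that some $i\in I$ is not in $T$. Apply Lemma 5(b) at $u'$ with $j=-1$ and $t=-g_i^\perp$, which has norm $O(\sqrt m)$. We obtain $T'\subseteq[n]\setminus Q$ of size $k'-1$ with
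$$u(F\cup\{i\}\cup T')=w+u'+(\langle v,g_i\rangle-\tau)v+o(\eta)=w+u'+o(\eta).$$
By (6), this set is feasible. It has size $k$, so it defines a counterfactual. On $Q$ it agrees with $\mathbf x\oplus T$, except that feature $i$ is now true. It thus dominates $\mathbf x\oplus T$, a contradiction.

Otherwise $I\subseteq F$. Apply Lemma 5(b) with $j=|I|-1$ and $t=u(I)^\perp$, which has norm $\tilde O(\sqrt m)$. We obtain $T'\subseteq[n]\setminus Q$ of size $k'+|I|-1$ with
$$u((F\setminus I)\cup T')=w+u'+\chi v+o(\eta),\qquad\chi=(|I|-1)\tau-\langle v,u(I)\rangle.$$
Here $0\le|I|\eta^2-\tau\le\chi\le2\log n$. Since $\Phi$ increases along $v$, (6) shows that this set is feasible. Its size is $k-1$, which contradicts $k=k^*$. The claim is proved.

By the claim and Lemma 2, a PPT algorithm returns a best counterfactual with probability at most $O(1/K)+o(1)$. As $K$ is arbitrary, this probability is $o(1)$.

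Finally, when $\mathcal M(\mathbf x)\ne\mathcal M(\bar{\mathbf x})$, Lemma 1 identifies the best semifactuals of $\mathbf x$ with the best counterfactuals of $\bar{\mathbf x}$. Since $\bar{\mathbf x}$ is uniform, the probability that the labels differ and an algorithm finds a best semifactual is $o(1)$. The labels agree with probability $1-p_L+o(1)$, and then $\bar{\mathbf x}$ is the answer. □

## 5 Final Discussion

**Related work.** The separations in [1, 2] are worst-case results, as are the hardness and inapproximability results surveyed and extended by Artelt et al. [15]. Soltanalian [16] shows that exact ReLU verification remains hard after small random perturbations of an adversarially chosen network. In our setting no part of the network or of the instance is chosen adversarially.

The closest cryptographic result is that of Vafa and Vaikuntanathan [7], who derive the hardness of balancing Gaussian vectors from worst-case lattice problems. Lemma 2 is an affine variant in which the algorithm may choose which rows to balance. In their problem, balancing is the stated objective. Our main task was to prove that the definition of an explanation forces it.

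Goldwasser et al. [17] and Bogdanov et al. [18] construct undetectable backdoors, which are solutions planted by whoever generates the model. Our theorems concern the optimal explanations that an honestly sampled network already has. We know of no earlier hardness result for finding those.

On the positive side, a gradient step finds adversarial examples in random ReLU networks [3]. The distance scale $\sqrt{n/\log n}$ in (1) was identified for wide random networks by De Palma et al. [19].

**Limitations.** The results are asymptotic, and the lower bounds depend on LWE. They cover fixed depth and width $n^\alpha$ with $0<\alpha<1/4$. They make no claim about wider or trained networks.

The hardness concerns finding exactly optimal explanations. The argument for (1) shows that ranking features by the gradient approximates the counterfactual distance within a factor $1+o(1)$, with probability $1-o(1)$. An algorithm may also fail in Theorem 3 by returning an explanation that is at the optimal distance but dominated. We do not know whether the failure probability tends to $1$ without preferences.

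**Conclusions.** Under LWE, the complexity gap between ReLU networks and linear or tree-based models is not confined to specially constructed networks. With elementary preferences, it appears for almost all narrow Gaussian networks and instances whose answer is nontrivial. The softplus result shows that, on average, the difficulty of exact explanation can also depend on the activation function.
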